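# A critical horizon for superlinear convergence of the conjugate gradient method in control problems with delays

Claude

*Autonomous unpublished manuscript*

We study the conjugate gradient method for linear-quadratic control problems with constant coefficients, constant delays and a positive definite Hessian. The delayed control may reach the cost without being integrated. A subtractive algorithm on the delays gives a critical horizon $T_c$, equal to $h_1+h_2$ for two incommensurable delays. On horizons $T<T_c$ the convergence is always superlinear. For $T\ge T_c$, almost all coefficients and generic starting controls, it is only linear. Fortuna's sufficient condition for superlinear convergence, that the Hessian be algebraic plus compact, is shown to be necessary if the coefficients are algebraic numbers or at most two delays are rationally independent. For an explicit scalar problem with $T>T_c$, no preconditioner built from finitely many delays, step-function coefficients and a compact operator restores superlinear convergence.

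&nbsp;

Let the Conjugate Gradient Method (CGM) be applied to a quadratic functional with Hessian $A$, where $\operatorname{sp}A\subset[\mu,M]$ and $\mu>0$. Let $Q_n$ be the excess of the functional over its minimum after $n$ steps. The classical estimate [3] is

$$Q_n\le 4\left(\frac{\sqrt M-\sqrt\mu}{\sqrt M+\sqrt\mu}\right)^{2n}Q_0 .$$

Fortuna [6] proved that $Q_{k+N}/Q_k\to0$, and hence $\sqrt[n]{Q_n}\to0$, when $A$ is the sum of a compact operator and an operator annihilated by a polynomial of degree $N$. His aim was to show that the slowing down caused by a delay in a control problem wears off as the iterations proceed. Superlinear convergence was studied further in [7], [19], [10]. It holds from every starting point exactly when $\operatorname{sp}A$ has logarithmic capacity zero [9], [12], [13]. For general operators, therefore, Fortuna's condition is not necessary: take eigenvalues $1+1/k$, each of infinite multiplicity.

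These results do not say which delay problems converge superlinearly. In [6] the delayed variable is integrated before it reaches the cost, so the delay affects only the compact part of $A$. This is no longer so if the cost contains a delayed control or the process contains a difference equation. Such equations arise from transmission lines and other one-dimensional hyperbolic systems [2]. We know of no earlier analysis of CGM in this situation.

Here we determine the horizons on which superlinear convergence holds for all coefficients (Theorem 1). We prove the converse of Fortuna's theorem for delay problems with algebraic coefficients or at most two independent delays (Theorem 2). For a scalar model we show that the loss of superlinear convergence also affects ordinary starting controls and preconditioned iterations (Theorem 3).

Several tools are borrowed. Lemma 1 is essentially known [6], [8], [12]. Lemma 3 is a form of the Fine–Wilf theorem [5], and its algorithm occurs in [11] and [18]. For the reduction of a difference operator to a finite matrix see [17]. The determinant argument in Lemma 4 goes back to Pólya [14], and the link between polynomial approximation and decay of an inverse is from [4]. Scalar Jacobi matrices with off-diagonal entries bounded away from zero have spectra of positive capacity [16]. Lemma 5 needs no such nondegeneracy; an analogous fact for analytic cocycles is in [15].

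**Problem.** Let $0=h_0<h_1<\dots<h_d$. On $[0,T]$ consider the process

$$\begin{aligned}
\dot x(t)&=\sum_{j=0}^d\big[D_jx(t-h_j)+E_jy(t-h_j)+F_ju(t-h_j)\big],\\
y(t)&=\sum_{j=1}^d C_jy(t-h_j)+\sum_{j=0}^d\big[G_jx(t-h_j)+H_ju(t-h_j)\big].
\end{aligned}\tag{1}$$

The value $x(0)$ and square-integrable histories of $x,y,u$ are given. The variable $y$ may be absent. Let $z(t)$ collect all the vectors $x(t-h_j)$, $y(t-h_j)$, $u(t-h_j)$. We minimize

$$Q(u)=\frac12\int_0^T (z(t),Wz(t))\,dt,\qquad u\in L^2(0,T;R^\nu).\tag{2}$$

All matrices are real and constant, and $W$ is symmetric. Throughout we assume that the Hessian satisfies $\operatorname{sp}A\subset[\mu,M]$ with $\mu>0$. The minimizer is denoted by $\hat u$.

Let $(S_ju)(t)=u(t-h_j)$ for $t\ge h_j$, and $0$ otherwise. Let $V$ be integration from $0$. Long products of $S_1,\dots,S_d$ vanish, so

$$\Phi=\Big(I-\sum_{j\ge1}C_jS_j\Big)^{-1}\sum_{j\ge0}H_jS_j$$

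is a polynomial in the $S_j$. For zero initial data, eliminating $y$ gives $x=V(Yx+Y'u)$, where $Y,Y'$ are also such polynomials. Since $(VY)^k=V^kY^k$, the operator $I-VY$ is invertible, and $x=Lu$ with $L$ compact. Put $Zu=(0,S_j\Phi u,S_ju)_{j=0}^d$. Then

$$A=A_1+A_2,\qquad A_1=Z^*WZ,\qquad A_2\ \text{compact}.\tag{3}$$

Thus $A_1$ is a polynomial in the $S_j$ and $S_j^*$ with constant matrix coefficients. An operator is called *algebraic* if a nonzero polynomial annihilates it.

CGM starts from $u_0$ and minimizes $Q$ exactly along the directions

$$s_0=g_0,\qquad s_i=g_i+\alpha_{i-1}s_{i-1},\qquad \langle s_i,As_{i-1}\rangle=0,$$

where $g_i$ is the gradient at $u_i$. We write $Q_n=Q(u_n)-Q(\hat u)$ and read $0/0$ as $0$. Define

$$\varepsilon_n(A)=\min\{\|p(A)\|:\ \deg p\le n,\ p(0)=1\},\qquad \rho(A)=\lim_n\varepsilon_n(A)^{1/n}.$$

The limit exists because $\varepsilon_{n+k}\le\varepsilon_n\varepsilon_k$. By Lemma 1 below, $\limsup Q_n^{1/2n}=\rho(A)$ for *generic* $u_0$, that is, outside a set of first category. So $\rho(A)>0$ means that the convergence is generically only linear.

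The critical horizon is computed by the following algorithm.

0. Put $\mathcal H_0=\{h_1,\dots,h_d\}$ and $k=0$.
1. Let $m_k=\min\mathcal H_k$.
2. Put $\mathcal H_{k+1}=\{m_k\}\cup\{h-m_k:\ h\in\mathcal H_k,\ h>m_k\}$, increase $k$, and return to 1.

We set

$$T_c=m_0+m_1+m_2+\cdots.\tag{4}$$

Every $\mathcal H_k$ generates the same additive group $\Gamma$. For commensurable delays $\Gamma$ is discrete, so $T_c=\infty$. Otherwise every $\mathcal H_k$ has at least two elements, and their sum drops by at least $m_k$ in step 2, so $T_c<\infty$. For two incommensurable delays this is Euclid's algorithm, and $T_c=h_1+h_2$.

Let $\mathcal G$ be the graph with vertex set $[0,T)$ and edges $\{t,t+h_j\}$, $j\ge1$. Let $B$ be the supremum of the sizes of its components.

**THEOREM 1.** *(a) If $T<T_c$, then $B<\infty$. For all coefficients and all $u_0$,*

$$Q_{k+N}/Q_k\to0\quad\text{with } N=\nu(2B-1),\qquad\text{and}\qquad \sqrt[n]{Q_n}\to0 .$$

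*(b) If $T\ge T_c$, then for any fixed dimensions $\rho(A)>0$ for all $(C_j,H_j,W)$ outside a set of Lebesgue measure zero, whatever the remaining matrices are.*

**THEOREM 2.** *Assume that the entries of $C_j,H_j,W$ are algebraic numbers, or that $\Gamma$ has rank at most two. Then for every $T$ the following are equivalent:*

*(i) $\sqrt[n]{Q_n}\to0$ for every $u_0$;*

*(ii) there is $N$ such that $Q_{k+N}/Q_k\to0$ for every $u_0$;*

*(iii) $A$ is the sum of an algebraic and a compact operator;*

*(iv) $A_1$ is algebraic.*

*If they fail, then $\rho(A)>0$. If they fail and the entries are integers, then $\rho(A)\ge1/\|A_1\|$.*

The third theorem concerns a model with scalar control, $u=0$ for $t<0$, $N_0\ge0$ and $r>2d$:

$$\dot x(t)=\sum_{j=0}^dD_jx(t-h_j)+Fu(t),\qquad
Q=\frac12\int_0^T\Big[(x,N_0x)+ru(t)^2-2\sum_{j=1}^du(t)u(t-h_j)\Big]dt.\tag{5}$$

Here $A_1=rI-\sum_{j\ge1}(S_j+S_j^*)$ and $A_2=L^*N_0L$. Define $\lambda\in(0,1)$ by $\lambda+1/\lambda=r$.

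We denote by $\mathcal D$ the set of operators

$$(Xu)(t)=\sum_\gamma a_\gamma(t)u(t-\gamma).\tag{6}$$

The sum runs over finitely many real $\gamma$. Each $a_\gamma$ is a right-continuous matrix step function with finitely many jumps, and it vanishes unless $t$ and $t-\gamma$ lie in $[0,T)$. In particular $A_1\in\mathcal D$.

**THEOREM 3.** *Consider problem (5) with $T\ge T_c$.*

*(a) We have $\rho(A)\ge\lambda$. If $d=2$ and $T=h_1+h_2$, then*

$$\rho(A)=\lambda=\frac{\sqrt{r+2}-\sqrt{r-2}}{\sqrt{r+2}+\sqrt{r-2}} .$$

*(b) Suppose that $T\notin\Gamma$ and $\hat u(0+)\ne0$. Suppose also that, for some $c>0$, every nonzero number $k_0T+k_1h_1+\dots+k_dh_d$ with integer $k_j$ has modulus at least $c^{|k_0|+\dots+|k_d|}$. Then for every Lipschitz $u_0$ there is $c_1>0$ with $Q_n\ge c_1^{\,n+1}$ for all $n$.*

*(c) Let $T>T_c$. Let $P=P_1+P_2$ be selfadjoint and positive definite, with $P_1\in\mathcal D$ and $P_2$ compact. Then the preconditioned method, with directions $s_i=Pg_i+\alpha_{i-1}s_{i-1}$, has $\limsup\sqrt[n]{Q_n}>0$ for generic $u_0$.*

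The arithmetic condition on $c$ in (b) holds for algebraic $T,h_1,\dots,h_d$ by Liouville's inequality, and for almost all values by the Borel–Cantelli lemma.

The proofs rest on five lemmas.

**LEMMA 1.** *Let $A$ be any selfadjoint operator with spectrum in $[\mu,M]$, $\mu>0$.*

*(a) Always $Q_n\le\varepsilon_n^2Q_0$, and $\limsup Q_n^{1/2n}=\rho(A)$ for generic $u_0$.*

*(b) $\rho(A)$ depends only on the essential spectrum of $A$.*

*(c) If $p(A)$ is compact, $\deg p\le N$ and $p(0)=1$, then $Q_{k+N}/Q_k\to0$ and $\sqrt[n]{Q_n}\to0$.*

**Proof.** Let $\Pi_n$ be the compact family of polynomials $\prod_{k=1}^n(1-w_k\xi)$ with $w_k\in[1/M,1/\mu]$. Replacing a complex $w$ by its real part, and then by the nearest point of $[1/M,1/\mu]$, does not increase $|1-w\xi|$ on $[\mu,M]$. So the minimum defining $\varepsilon_n$ is attained in $\Pi_n$. With $e=u_0-\hat u$, the optimality of CGM gives in the same way

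$$Q_n(e)=\tfrac12\min_{p\in\Pi_n}\langle p(A)e,Ap(A)e\rangle .$$

Hence $Q_n\le\varepsilon_n^2Q_0$, and $Q_n$ is continuous in $e$.

(a) We may assume $\rho>0$, so that the spectrum is infinite. Fix $0<\sigma<\rho$ and $n_0$. By Baire's theorem it suffices to show that the open set

$$\{e:\ Q_n(e)>\sigma^{2n}\text{ for some }n\ge n_0\}$$

is dense.

Choose $\xi_0,\dots,\xi_n\in\operatorname{sp}A$ maximizing the modulus of the Vandermonde determinant. The Lagrange basis is then bounded by $1$ on $\operatorname{sp}A$. So each $p\in\Pi_n$ has $|p(\xi_i)|\ge\varepsilon_n/(n+1)$ for some $i$. By equicontinuity there are disjoint open intervals $J_i\ni\xi_i$ such that each $p\in\Pi_n$ has $|p|\ge\varepsilon_n/(2n+2)$ on one of them.

Given $e$ and $\eta>0$, take unit vectors $v_i$ in the spectral subspaces of the $J_i$ with $\langle v_i,e\rangle\ge0$. Put $e'=e+\eta(n+1)^{-1}\sum v_i$. Then $\|e'-e\|\le\eta$ and

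$$Q_n(e')\ge\frac{\mu\eta^2\varepsilon_n^2}{8(n+1)^4},$$

which exceeds $\sigma^{2n}$ for large $n$.

(b) Suppose $p(0)=1$, $\deg p\le n$ and $|p|<\eta$ on the essential spectrum. Then $|p|<\eta$ at all but finitely many points of $\operatorname{sp}A$. Multiplying $p^k$ by a fixed polynomial that vanishes at those points gives $\rho(A)\le\eta^{1/n}$. The opposite comparison is trivial.

(c) This is the argument of [6]. We have

$$Q_{k+N}\le\tfrac12\langle p(A)g_k,A^{-1}p(A)g_k\rangle\le\frac M\mu\,\frac{\|p(A)g_k\|^2}{\|g_k\|^2}\,Q_k .$$

The nonzero gradients are orthogonal and $p(A)$ is compact, so the last fraction tends to $0$. Since $Q_n$ is nonincreasing, $\sqrt[n]{Q_n}\to0$ follows. Q.E.D.

Formula (6) also defines a bounded operator $\mathbf X$ on the space $\ell^2([0,T);R^\nu)$, taken with counting measure. We regard $\mathbf X$ as a matrix with entries $\mathbf X(s,t)$. The correspondence $X\mapsto\mathbf X$ preserves products and adjoints, and $\mathbf X=0$ implies $X=0$.

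Write $\mathbf A$ for the matrix of $A_1$. Its entries take finitely many values, and each row has boundedly many nonzero entries. The values are polynomials with integer coefficients in the entries of $C_j,H_j,W$. The letter $\delta$ will denote a coordinate unit vector of $\ell^2$.

**LEMMA 2.** *For $X\in\mathcal D$ and compact $K$ we have $\|\mathbf X\|\le\|X+K\|$. Consequently $\|p(\mathbf A)\|\le\|p(A)\|$ for all polynomials $p$, $\operatorname{sp}\mathbf A\subset[\mu,M]$, and $\varepsilon_n(\mathbf A)\le\varepsilon_n(A)$.*

**Proof.** Let $\psi\in\ell^2$ have finite support. Take $\eta>0$ small, and an orthonormal sequence of scalar functions $e_n$ supported in $[0,\eta)$. Put $v_n=\sum_t\psi(t)e_n(\cdot-t)$.

The finitely many intervals $[t,t+\eta)$ that occur in $v_n$ and $Xv_n$ are disjoint, and the coefficients are constant on them. Hence $\|v_n\|=\|\psi\|$ and $\|Xv_n\|=\|\mathbf X\psi\|$. Also $Kv_n\to0$, because $v_n\to0$ weakly. This proves the inequality. The consequences follow because $p(A)-p(A_1)$ is compact. Q.E.D.

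**LEMMA 3.** *If $T<T_c$, then $B<\infty$. If $T\ge T_c$, the component of $0$ in $\mathcal G$ is infinite. If $T>T_c$, there are rationally independent $\alpha,\beta>0$ with $\alpha+\beta<T$ and a constant $\kappa$ with the following property: any two points of $[0,\alpha+\beta)$ that differ by $\alpha$ or $\beta$ are at distance at most $\kappa$ in $\mathcal G$.*

**Proof.** Put $T_k=T-m_0-\dots-m_{k-1}$. Let $\mathcal G_k$ be the graph on $[0,T_k)$ with delays $\mathcal H_k$.

Suppose $T_k>m_k$. Keep the edges of length $m_k$, and replace every other edge $\{t,t+h\}$ of $\mathcal G_k$ by $\{t,t+h-m_k\}$. This does not change the components, since $\{t+h-m_k,t+h\}$ is an edge. The new graph consists of $\mathcal G_{k+1}$ and the points of $[T_{k+1},T_k)$. Each such point $t$ is either isolated or joined only to $t-m_k$. Thus the largest component of $\mathcal G_k$ is at most twice as large as that of $\mathcal G_{k+1}$. Moreover, each edge of $\mathcal G_{k+1}$ is spanned by a path of at most two edges of $\mathcal G_k$.

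If $T<T_c$, take the first $k$ with $T_k\le m_k$. Then $\mathcal G_k$ has no edges, so $B\le2^k$.

If $T\ge T_c$, then $T_k>m_k$ for all $k$. So $0$ is connected to all the positive numbers $m_k$, and these tend to $0$.

If $T>T_c$, then $T_k>T-T_c$ for all $k$. A subgroup of $\Gamma$ of rank one is discrete, so no tail of the sequence $(m_k)$ consists of commensurable numbers. Choose independent $\alpha=m_k$ and $\beta=m_l$ with $k<l$ and $\alpha+\beta<T-T_c$. Then $\kappa=2^l$ works. Q.E.D.

Let $\Delta_n(\delta)$ be the Gram determinant of $\delta,\mathbf A\delta,\dots,\mathbf A^n\delta$.

**LEMMA 4.** *(a) $\Delta_n(\delta)\le\prod_{k=1}^n\big(\|\mathbf A\|^k\varepsilon_k(\mathbf A)\big)^2$.*

*(b) If for some $n$ all the $\Delta_n(\delta)$ vanish, then $A_1$ is algebraic.*

*(c) If the entries of $\mathbf A$ are algebraic numbers and $\rho(\mathbf A)=0$, then $A_1$ is algebraic.*

**Proof.** (a) The determinant is the product of the squared distances from $\mathbf A^k\delta$ to the span of the preceding vectors. Such a distance is at most $\|p(\mathbf A)\|$ for any monic $p$ of degree $k$. The optimal polynomial for $\varepsilon_k(\mathbf A)$ can be taken of degree $k$ with leading coefficient of modulus at least $\|\mathbf A\|^{-k}$, as in Lemma 1. Dividing by this coefficient gives the bound.

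(b) Each $\delta$ has a minimal polynomial of degree at most $n$. It is determined by the numbers $\langle\mathbf A^k\delta,\delta\rangle$, $k\le2n$. These take finitely many values, because $A_1^k\in\mathcal D$. So only finitely many minimal polynomials occur, and their product annihilates $\mathbf A$ and $A_1$.

(c) The entries lie in one number field. Choose a positive integer $q$ such that $q\mathbf A$ has algebraic integer entries. Let $C\ge1$ bound the absolute row sums of all Galois conjugates of $q\mathbf A$.

The determinant $\Delta_n(\delta)=\det(\langle\mathbf A^{k+l}\delta,\delta\rangle)_{k,l=0}^n$ is homogeneous of degree $n(n+1)$ in the entries of $\mathbf A$. Hence $q^{n(n+1)}\Delta_n(\delta)$ is an algebraic integer whose conjugates have modulus at most $(n+1)!\,C^{n(n+1)}$. If it is nonzero, the product of its conjugates has modulus at least $1$. So for $n\ge1$ either $\Delta_n(\delta)=0$ or $\Delta_n(\delta)\ge c^{n^2}$, with $c>0$ independent of $n$ and $\delta$.

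By (a), $\rho(\mathbf A)=0$ implies $\sup_\delta\Delta_n(\delta)^{1/n^2}\to0$. Thus all the $\Delta_n(\delta)$ vanish for large $n$, and (b) applies. Q.E.D.

**LEMMA 5.** *If $\Gamma$ has rank two and $\rho(\mathbf A)=0$, then $A_1$ is algebraic.*

**Proof.** *Reduction to a band matrix.* Choose a basis $\alpha,\beta$ of $\Gamma$ with $\beta\ge T$. Extend $\mathbf A$ to $[0,\beta)$ by $\mu I$ on $[T,\beta)$. We still have $\rho(\mathbf A)=0$.

For $\theta\in[0,\beta)$ put $\theta_i=\theta+i\alpha\bmod\beta$, for integer $i$. The space $\ell^2(\{\theta_i\})$ is invariant under $\mathbf A$. On it $\mathbf A$ is a block matrix of some bandwidth $b\ge1$, independent of $\theta$. Its $i$-th row is a right-continuous step function of $\theta_i$.

Fix $s\in[0,1]$. For an optimal $p\in\Pi_n$ we have $p(-s)\ge1$, and

$$(\mathbf A+s)^{-1}-(\mathbf A+s)^{-1}p(\mathbf A)/p(-s)$$

is a polynomial of degree $n-1$ in $\mathbf A$. So the entries of $(\mathbf A+s)^{-1}$ at distance greater than $(n-1)b$ from the diagonal are bounded by $\varepsilon_n(\mathbf A)/\mu$. They therefore decay faster than any geometric sequence. We show that they vanish outside a band.

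*Local solutions.* Let $I$ be a finite interval of more than $4b$ integers. Let $\mathcal Y(I)$ be the space of sequences $\psi$ on $I$ that satisfy $((\mathbf A+s)\psi)_i=0$ whenever $[i-b,i+b]\subset I$. Call the first $2b$ and the last $2b$ points of $I$ its ends. Two solutions that agree on $2b$ consecutive points can be glued there, because an equation involves only $2b+1$ consecutive points.

Let $\mathcal Y_0(I)$ be the sum of the subspace vanishing on the left end and the subspace vanishing on the right end. Put

$$\mathcal E(I)=\mathcal Y(I)/\mathcal Y_0(I),$$

with the Euclidean quotient norm.

Suppose $I\subset J$, $\psi\in\mathcal Y(J)$ and $\psi|_I\in\mathcal Y_0(I)$. Then some $\psi''\in\mathcal Y(I)$ equals $\psi$ on the left end of $I$ and vanishes on the right end. Define

$$\chi=\psi\ \text{ to the left of } I,\qquad \chi=\psi''\ \text{ on } I,\qquad \chi=0\ \text{ to the right of } I.\tag{7}$$

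Then $\chi\in\mathcal Y(J)$ vanishes on the right end of $J$, and $\psi-\chi$ vanishes on the left end. Hence $\psi\in\mathcal Y_0(J)$.

The kernel of the restriction map $\mathcal Y(J)\to\mathcal E(I)$ is thus contained in $\mathcal Y_0(J)$. It follows that $\dim\mathcal E(J)\le\dim\mathcal E(I)$. If the dimensions are equal, the kernel is exactly $\mathcal Y_0(J)$, and restriction induces an isomorphism $\mathcal E(J)\to\mathcal E(I)$.

*Stabilization.* Let $\theta^*,I^*$ minimize $\dim\mathcal E(I)$ over all $\theta$ and $I$. The rows indexed by $I^*$ are the same for all $\theta$ in some interval $[\theta^*,\theta^*+\eta)$. Every orbit of an irrational rotation visits this interval with uniformly bounded gaps. So there is $l$ such that, for every $\theta$, every interval of at least $l$ integers contains a copy of these rows. On every such interval $\dim\mathcal E$ is minimal.

Put $I_i=[i,i+l]$. Restriction gives isomorphisms

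$$\mathcal E(I_i)\leftarrow\mathcal E(I_i\cup I_{i+1})\rightarrow\mathcal E(I_{i+1}).$$

Only finitely many different such pairs of maps occur. Hence there is $C$ such that the classes $[\psi]_i\in\mathcal E(I_i)$ of any solution satisfy

$$\|[\psi]_i\|\le C\,\|[\psi]_{i+1}\|.\tag{8}$$

*Conclusion.* Let $\psi=(\mathbf A+s)^{-1}\delta$, with $\delta$ at the site $0$. It is a solution on every $I_i$ with $i\ge1$, and it decays faster than any geometric sequence. By (8), $[\psi]_1=0$.

Form $\chi$ by (7) with $I=I_1$, on the whole line. Then $\chi\in\ell^2$ and $(\mathbf A+s)\chi=\delta$, so $\chi=\psi$. Thus $\psi_i=0$ for $i>l+1$. As $\theta$ is arbitrary and the inverse is symmetric, $(\mathbf A+s)^{-1}$ has bandwidth at most $l+1$.

The integer $l$ may depend on $s$, but one value serves for infinitely many $s\in[0,1]$. The entries of the inverse are analytic in $s>-\mu$, so those outside this band vanish identically. Expanding at $s=\infty$ shows that all powers of $\mathbf A$ have bandwidth at most $l+1$. Hence the vectors $\mathbf A^k\delta$ span a space of dimension at most $\nu(2l+3)$, and Lemma 4(b) applies. Q.E.D.

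Let $\Lambda_n$ be the set of points reached in at most $n$ steps $\pm h_j$, either from $0$ within $[0,T)$ or from $T$ within $(0,T]$.

**Proof of Theorem 1.** (a) By Lemma 3 and the symmetry $t\mapsto T-t$, the set $\Lambda=\bigcup\Lambda_n$ has at most $2B$ points. It cuts $(0,T)$ into at most $2B-1$ intervals.

If $h_j<T$, then $\Lambda$ contains $h_j$ and $T-h_j$. Translation by $h_j$ maps $\Lambda\cap(0,T-h_j)$ onto $\Lambda\cap(h_j,T)$. So it maps the intervals lying in $(0,T-h_j)$ onto those lying in $(h_j,T)$.

Identify intervals of equal length by translation. Then every $S_j$, and hence $A_1$, acts by constant matrices. The matrices representing $A_1$ have total size at most $\nu(2B-1)=N$. So $A_1$ has a minimal polynomial $p$ of degree at most $N$. By Lemma 2, $p(0)\neq0$. Since $p(A)$ is compact, Lemma 1(c) applies.

(b) Let $\vartheta\in R^k$ list the free entries of $C_j,H_j,W$. Let $\delta$ be the first coordinate vector at $t=0$. Then $\Delta_n(\delta)$ is a polynomial $f_n(\vartheta)$ of degree $O(n^2)$ with integer coefficients.

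Let $\vartheta_0$ be an integer point at which $A_1=(2d+1)I-\sum_{j\ge1}(S_j+S_j^*)$. By Lemma 3, $\mathcal G$ has vertices at every distance from $0$. At $\vartheta_0$ the vector $\mathbf A^i\delta$ vanishes beyond distance $i$ and is nonzero at distance $i$. These vectors are therefore independent, and $f_n(\vartheta_0)\ge1$.

The set of $\vartheta$ for which $\mathbf A$ is positive definite is open, and on it $\varepsilon_n(\mathbf A)$ is measurable. Suppose that $\rho(\mathbf A)=0$ on a subset of positive measure. By Egorov's theorem, $\varepsilon_n(\mathbf A)^{1/n}\to0$ uniformly on a bounded set $E$ of positive measure. Lemma 4(a) then gives $\sup_E|f_n|^{1/n^2}\to0$.

The Remez inequality of [1] states that, for a cube $\mathcal C\supset E$ in $R^k$ and any polynomial $f$,

$$\max_{\mathcal C}|f|\le\big(4k|\mathcal C|/|E|\big)^{\deg f}\sup_E|f| .$$

Taking a cube that also contains $\vartheta_0$ gives $f_n(\vartheta_0)\to0$, a contradiction. So $\rho(\mathbf A)>0$ almost everywhere, and $\rho(A)\ge\rho(\mathbf A)$ by Lemma 2. Q.E.D.

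**Proof of Theorem 2.** By (3), (iv) implies (iii). If (iii) holds, some $p(A)$ with $p\ne0$ is compact. Then $p(\mathbf A)=0$ by Lemma 2, which gives (iv). Next, (iv) implies (ii) by Lemma 1(c), as in the preceding proof, and (ii) implies (i).

By Lemma 1(a), (i) implies $\rho(A)=0$, and so $\rho(\mathbf A)=0$. This implies (iv):

- for algebraic entries, by Lemma 4(c);
- for rank two, by Lemma 5;
- for rank one, by the proof of Theorem 1(a), since then $T_c=\infty$.

Finally, let the entries be integers and let (iv) fail. By Lemma 4(b), for each $n$ some $\Delta_n(\delta)$ is a positive integer. Taking roots of order $n(n+1)$ in Lemma 4(a) gives $\|\mathbf A\|\rho(\mathbf A)\ge1$. It remains to use $\|\mathbf A\|\le\|A_1\|$ and $\rho(A)\ge\rho(\mathbf A)$. Q.E.D.

**Proof of Theorem 3.** Put $X=\sum_{j\ge1}(S_j+S_j^*)$. Then $\mathbf X$ is the adjacency matrix of $\mathcal G$, and

$$\mathbf A^{-1}=\sum_{k\ge0}r^{-k-1}\mathbf X^k,\qquad \|\mathbf A^{-1}\|\le\frac1{r-2d}.$$

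Let $s,t$ be at distance $n$ in $\mathcal G$. In the series keep only the walks that stay on one shortest path from $s$ to $t$. They sum to the corner entry of the inverse of the tridiagonal matrix $(-1,r,-1)$ of order $n+1$. Hence

$$\mathbf A^{-1}(s,t)\ge\frac{\lambda^{-1}-\lambda}{\lambda^{-n-2}-\lambda^{n+2}}\ge(1-\lambda^2)\lambda^{n+1}.\tag{9}$$

(a) If $\deg p\le n$ and $p(0)=1$, then $\mathbf A^{-1}-\mathbf A^{-1}p(\mathbf A)$ is a polynomial of degree less than $n$ in $\mathbf A$. Its $(s,t)$ entry vanishes. So whenever $\mathcal G$ has two vertices at distance $n$,

$$\varepsilon_n(A)\ge\varepsilon_n(\mathbf A)\ge(r-2d)(1-\lambda^2)\lambda^{n+1}.\tag{10}$$

By Lemma 3 this holds for all $n$, and $\rho(A)\ge\lambda$.

If $d=2$ and $T=h_1+h_2$, then $S_1+S_2^*$ is a rotation of the circle of length $T$, hence unitary. So $\operatorname{sp}A_1\subset[r-2,r+2]$. Lemma 1(b) and the Chebyshev estimate give $\rho(A)\le\lambda$.

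(b) Let $\mathcal L_n$ be the space of functions that are Lipschitz between consecutive points of $\Lambda_n$. Norm it by the supremum plus the largest Lipschitz constant. Each $S_j$ and $S_j^*$ maps $\mathcal L_n$ into $\mathcal L_{n+1}$ with norm at most $1$.

The operator $L$ maps $L^2$ into $L^\infty$. The operator $L^*=F^{\mathsf T}V^*(I-Y^*V^*)^{-1}$ maps $L^\infty$ into Lipschitz functions. Hence $A_2$ maps $L^2$ boundedly into $\mathcal L_0$. The gradient is $Au-f_0$, where $f_0=-L^*N_0x_0\in\mathcal L_0$ and $x_0$ is the uncontrolled trajectory.

The polynomial of CGM lies in $\Pi_n$. So $u_n$ arises from $u_0$ by $n$ gradient steps with step lengths in $[1/M,1/\mu]$. Therefore $u_n\in\mathcal L_n$, with norm at most $C^{n+1}$.

Next, $A_1\hat u=f$ with $f=f_0-A_2\hat u\in\mathcal L_0$. The partial sums $v_k=\sum_{i\le k}r^{-i-1}X^if$ lie in $\mathcal L_k$ and have bounded norms. They satisfy

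$$\|\hat u-v_k\|_\infty\le C(2d/r)^k .$$

In particular $\hat u$ has one-sided limits everywhere.

On the component of $0$ define $\omega(0)=\hat u(0+)$, and $\omega(t)=\hat u(t+)-\hat u(t-)$ for $t\neq0$. We may assume $\omega(0)>0$. Since $f$ is continuous and $T\notin\Gamma$, taking jumps in $A_1\hat u=f$ gives

$$r\,\omega(t)=\sum_{t'\text{ adjacent to }t}\omega(t'),\qquad t\ne0 .$$

The function $\omega$ is bounded and $r>2d$, so its infimum cannot be negative. Hence at a vertex $t$ at distance $n+1$ from $0$ we have $\omega(t)\ge\omega(0)r^{-n-1}$. Such a vertex exists by Lemma 3. It is not in $\Lambda_n$, so $u_n$ is continuous at $t$.

Take $k=K(n+1)$, with the integer $K$ independent of $n$ and so large that $\|\hat u-v_k\|_\infty\le\omega(t)/8$. Then $v_k-u_n$ jumps by at least $3\omega(t)/4$ at $t$. So one of its one-sided limits there has modulus at least $3\omega(t)/8$.

By the arithmetic condition, no other point of $\Lambda_k$ lies within $c_2^{\,n+1}$ of $t$, for some $c_2>0$. The Lipschitz constant of $v_k-u_n$ grows at most exponentially in $n$. Hence $|v_k-u_n|\ge\omega(t)/4$ on an interval of length $c_3^{\,n+1}$, for some $c_3>0$. On this interval $|\hat u-u_n|\ge\omega(t)/8$. The claim follows from $Q_n\ge\frac\mu2\|\hat u-u_n\|^2$.

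(c) The preconditioned method is CGM for $\tilde A=P^{1/2}AP^{1/2}$. By Lemma 1(a) it suffices to prove $\rho(\tilde A)>0$.

Let $p(\xi)=1-\xi q(\xi)$ have degree at most $n$, and let $\mathbf P$ be the matrix of $P_1$. By Lemma 2,

$$\|p(\mathbf P\mathbf A)\|\le\|p(PA)\|\le C\|p(\tilde A)\| .$$

Moreover,

$$p(\mathbf P\mathbf A)\mathbf A^{-1}=\mathbf A^{-1}-q(\mathbf P\mathbf A)\mathbf P.\tag{11}$$

Take $\alpha,\beta,\kappa$ from Lemma 3. Let $\varphi$ be a function on $R$, linear over the rationals, with $\varphi(\alpha)=1$ and $\varphi(\beta)=-1$. Let $K$ bound $|\varphi|$ on the finitely many shifts occurring in $P_1$ and $A_1$. The $(0,t)$ entry of $q(\mathbf P\mathbf A)\mathbf P$ vanishes whenever $\varphi(t)>2nK$.

Put $t_0=0$. Put $t_{i+1}=t_i+\alpha$ if $t_i<\beta$, and $t_{i+1}=t_i-\beta$ otherwise. These points stay in $[0,\alpha+\beta)$. We have $\varphi(t_i)=i$, and $t_i$ is at distance at most $\kappa i$ from $0$ in $\mathcal G$.

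For $i=\lfloor2nK\rfloor+1$, (9) shows that the $(0,t_i)$ entry of (11) is at least $(1-\lambda^2)\lambda^{\kappa i+1}$. Hence $\rho(\tilde A)\ge\lambda^{2\kappa K}>0$. Q.E.D.

The transition is abrupt. Take (5) with $\dot x=u$, $x(0)=1$, $N_0=1$, delays $1$ and $\sqrt2$, and $u_0=0$. For large $r$ we have $\hat u(t)=-(T-t)/r+O(r^{-2})$ uniformly, so $\hat u(0+)\neq0$. Then CGM converges superlinearly for $T=2.4$, while for $T=2.5$ it satisfies $Q_n\ge c_1^{\,n+1}$ at every step.

**Remark 1.** Below the critical horizon the slow phase is finite, but it can be long. Let $d=2$, let $h_1/h_2$ be irrational, and let $T<h_1+h_2$. The components of $\mathcal G$ are the pieces of orbits of the rotation by $h_1$ modulo $h_1+h_2$ between visits to $[T,h_1+h_2)$. They are paths, and comparing measures gives

$$B\ge\frac{T}{h_1+h_2-T}.$$

For problem (5), the lower bound (10) then holds for all $n\le B-1$. The minimal polynomial of $A_1$ has degree between $B$ and $2B-1$. So the number $N$ in Theorem 1(a) is within a factor of two of the best one obtainable from a polynomial that makes $p(A)$ compact.

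**Remark 2.** The cross terms in (5) are not essential for the loss of superlinear convergence. Take the scalar equation $y(t)=u(t)+\sum_{j\ge1}c_jy(t-h_j)$ with all $c_j>0$, the cost $\frac12\int(y^2+u^2)\,dt$, and $T\ge T_c$.

The entries of $\mathbf A$ are nonnegative, and they are positive on the edges of $\mathcal G$. Let $a$ be the least positive entry. The graph of nonzero entries has bounded degrees and an infinite component, so it has vertices at every distance $n$. At such a pair, every monic polynomial of degree $n$ in $\mathbf A$ has an entry at least $a^n$. Hence $\rho(A)\ge a/\|A_1\|>0$ for every choice of the $c_j>0$.

**Remark 3.** We have not decided whether Theorem 2 remains true when $\Gamma$ has rank at least three and some coefficients are transcendental. By Theorem 1, an exception would require $T\ge T_c$, and for given delays and horizon the exceptional coefficients would form a set of measure zero.
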